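# Parameter Priors for Discrete DAG Models with Infinitely Many States

Claude

*Autonomous unpublished manuscript*

## Abstract

We study parameter priors for discrete DAG models whose variables have infinitely many states with uninformative names. For finitely many states, Rusakov and Geiger showed that global parameter independence allows a Dirichlet density to be multiplied by an arbitrary function of the odds ratios, and that such a free function exists for any number of nodes. We ask what becomes of this freedom when the list of states is open-ended.

For two nodes we prove, with no regularity assumption and apart from two trivial exceptions, that global independence forces Pitman–Yor margins. The margins share their concentration parameter but may have different discounts. For positive tables the free function is replaced by a separately exchangeable array. We show that the resulting formula gives all dependent solutions, under a moment condition if a discount vanishes. For more nodes the freedom disappears: a prior on positive tables is globally independent only if the variables fall into independent blocks of size at most two.

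## 1 Introduction

Bayesian learning of a directed acyclic graphical (DAG) model starts from a prior on the conditional probability tables of its nodes. The tables of different nodes are usually taken to be independent, so that each can be updated separately. This property is called global parameter independence. Local independence asks in addition that the rows of each table be independent.

Geiger and Heckerman [4] proved that the two properties, required of all complete DAGs, characterize the Dirichlet distribution. Bobecka and Wesołowski [2] treated such characterizations by moments, without densities. Rusakov and Geiger [13] dropped local independence and found a larger class of priors, with a free function of the highest-order interactions. These results concern a fixed finite list of states.

Many discrete variables, such as words, species or customers, come with no such list. New states keep appearing, and their names say nothing about their probabilities. The standard prior for one such variable is the two-parameter Poisson–Dirichlet, or Pitman–Yor, distribution [12]. It has been characterized by stick-breaking [10], by its prediction rule [16], and by a deletion property [5]. Arguin [1], building on [14], characterized the mixtures of its one-parameter stable subfamily by invariance under random multiplication of the weights.

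For two variables, the closest result we know is Pitman's duality between coagulation and fragmentation [11]; see [9] for extensions with dependent operators. In the present language, it exhibits a globally independent prior under which one variable is a function of the other.

We know of no earlier study of global independence for open-ended variables with general dependence. The answer differs from the finite one in both directions. For two nodes it is richer, since the margins can follow power laws with different exponents (Theorems 2 and 3). For three or more nodes it is much poorer, since in a positive table no variable can interact with two others (Theorem 7).

## 2 DAG Models with Infinitely Many States

A *table* for the variables $X_p$, $p\in V=\{1,\dots,n\}$, is a probability distribution $\theta$ on $\mathbb N^V$ whose one-dimensional margins are strictly positive. It is *positive* if all its entries are. A *prior* is the law of a random table.

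**Assumption 1 (Uninformative names)** Tables that differ by renaming the states of each variable are identified. Thus two priors are equal if they agree once the states of every variable are ranked by marginal probability, with ties broken at random.

For $0\le\alpha<1$ and $s>-\alpha$, the Pitman–Yor distribution $PD(\alpha,s)$ is the law of the decreasing rearrangement of $B_i\prod_{m<i}(1-B_m)$, $i\ge1$. Here the $B_i$ are independent $\mathrm{Beta}(1-\alpha,s+i\alpha)$ variables. We call $\alpha$ the *discount* and $s$ the *concentration*.

### 2.1 Parameter Priors

For finite tables, global independence for all complete DAGs is equivalent to the following: for every $A\subset V$, the margin of $X_A$ is independent of the conditional distributions given $X_A$. If the prior is symmetric in the names of the states, these conditional distributions form an exchangeable array. We take this as the definition in the infinite case.

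**Definition** A prior *splits at* $A$ if it is the law of
$$\theta(x,y)=\xi(x)\,P_x(\{y\}),\qquad x\in\mathbb N^A,\quad y\in[0,1]^{V\setminus A}.$$
Here $\xi$ is a random table for $X_A$, and $(P_x)$ is an independent array of random purely atomic probability measures. The array is required to be *separately exchangeable*: its law is unchanged by finite permutations of the values of any coordinate of $x$.

The points of $[0,1]$ serve only as names, and the states of a variable outside $A$ are the names that carry mass. A split implies that, given the past values of $X_A$, the past values of the other variables do not help to predict the next value of $X_A$. This predictive reading is studied for finitely many states in [8].

**Assumption 2 (Global independence)** The prior splits at every nonempty proper subset of $V$.

The result we extend is the following.

**Theorem 1 (Rusakov and Geiger [13])** *A positive, twice differentiable density on finite two-way tables that is globally independent for $X\to Y$ and for $X\leftarrow Y$ has the form $\prod\theta_{ij}^{a_{ij}}\cdot H$, where $H$ is a function of the odds ratios of $\theta$.*

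## 3 Two Node Networks

Let $\theta=(\theta_{ij})$ have row sums $r_i$ and column sums $c_j$. Write
$$\theta_{ij}=r_iP_i(j)=c_jQ_j(i).$$
We call $\theta$ a *product* if $\theta_{ij}=r_ic_j$. We call it a *matching* if every row and every column has exactly one nonzero entry. These are the cases where $X$ and $Y$ are independent, or are the same variable.

**Theorem 2** *Let a prior on two-way tables, with zeros allowed, be globally independent. Suppose that with positive probability $\theta$ is neither a product nor a matching. Then there are $\alpha,\beta\in[0,1)$ and $s>-\min(\alpha,\beta)$ such that the ranked margins satisfy*
$$r\sim PD(\alpha,s),\qquad c\sim PD(\beta,s).$$

The next theorem gives the joint law when the table is positive.

**Theorem 3** *(i) Let $u\sim PD(\alpha,s)$, $v\sim PD(\beta,s)$ and a positive, separately exchangeable array $K=(K_{ij})$ be independent. Put*
$$S=\sum_{i,j}u_iK_{ij}v_j,\qquad \theta_{ij}=\frac{u_iK_{ij}v_j}{S}.\tag{1}$$
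*Suppose $S<\infty$ a.s. and $\mathbb E S^{-s}<\infty$. Reweight the law of $(u,v,K)$ by $S^{-s}/\mathbb ES^{-s}$. Then the law of $\theta$ is globally independent, with margins $PD(\alpha,s)$ and $PD(\beta,s)$.*

*(ii) Conversely, consider a globally independent prior on positive tables that is not concentrated on products, and let $\alpha,\beta,s$ be as in Theorem 2. If $\alpha\beta=0$, assume that the ranked table satisfies*
$$\sup_{i,j}\ \mathbb E\log^+\frac{r_ic_j}{\theta_{ij}}<\infty.\tag{2}$$
*Then the prior has the form in (i).*

On products, global independence simply says that $r$ and $c$ are independent.

The odds ratios of $\theta$ are those of $K$, so the law of $K$ takes the place of $H$. Any separately exchangeable $K$ bounded between two positive constants satisfies the hypotheses of (i). Hence every triple $(\alpha,\beta,s)$ in Theorem 2 occurs.

Multiplying Poisson weights by random scores is a familiar way to build dependent random measures [6], and products of Poisson weights are used to build random graphs [3]. Reweighting by a power of the total mass goes back to [12]. The point of (1) is that one reweighting gives independence in both directions.

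### 3.1 The Functional Equation

There are no densities to differentiate, so we compare moments, in the spirit of [2].

Choose $k$ distinct rows and $l$ distinct columns and number them from 1. Merge the other rows into row 0 and the other columns into column 0. This gives a finite table $\bar\theta$ with margins $\bar r$ and $\bar c$.

For real $a\in[1,\infty)^k$ define
$$\mathbb E_a[F]=\frac{\mathbb E\sum F(\bar r)\,\bar r_1^{a_1}\cdots\bar r_k^{a_k}}{\mathbb E\sum \bar r_1^{a_1}\cdots\bar r_k^{a_k}},$$
where the sums run over all ordered choices of rows. For integer $a$ this is the posterior expectation given the counts $a$. For $0\le i,m\le k$ put
$$\rho_i(a)=\mathbb E_a[\bar r_i],\qquad T(a)_{im}=\frac{\mathbb E_a[\bar r_i\bar r_m]}{\rho_i(a)}.$$
The matrix $T(a)$ is stochastic, has positive entries, and is self-adjoint in $L^2(\rho(a))$. It is continuous in $a$ and analytic on $(1,\infty)^k$. For $i,m\ge1$,
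$$T(a)_{im}=\rho_m(a+e_i),\qquad T(a)_{0m}=\rho_m(a,1),\tag{3}$$
where $(a,1)$ is $a$ with an entry 1 appended. Define $T'(b)$ in the same way from the columns.

Let $N$ be a nonnegative real $k\times l$ matrix with row sums $a_i\ge1$ and column sums $b_j\ge1$. Let $h$ be a $[0,1]$-valued function of the chosen $k\times l$ subtable that is unchanged when a row or column is multiplied by a positive number. Consider the weight
$$\mathbb E\sum_{y_1,\dots,y_l\ \text{distinct}}h\prod_{i\le k,\ j\le l}P_i(y_j)^{N_{ij}}\,(\cdot),\qquad 0^0=1.\tag{4}$$
Its total mass is at most 1, because $\prod_iP_i(y)^{N_{ij}}\le\sum_i(N_{ij}/b_j)P_i(y)$.

Suppose the mass is positive. For $j\ge1$, let $A_{ij}$ be the mean under (4) of $P_i(y_j)$ if $i\ge1$, and of $P_{k+1}(y_j)$ if $i=0$. Put $A_{i0}=1-\sum_{j\ge1}A_{ij}$.

**Lemma 4** *For a globally independent prior and every such $(N,h)$,*
$$T(a)\,A=A\,T'(b).\tag{5}$$

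**Proof:** Let $\mathbb E_N$ be the normalized expectation, summed over all choices of rows and columns, with weight $h\prod_{i,j\ge1}\bar\theta_{ij}^{N_{ij}}$. This weight is $\prod\bar r_i^{a_i}$ times the summand in (4). The $P_i$ are exchangeable and independent of $r$, so
$$\mathbb E_N[F(\bar r)\,\bar\theta_{ij}]=\mathbb E_a[F(\bar r)\,\bar r_i]\,A_{ij}.$$
In particular $p_{ij}:=\mathbb E_N\bar\theta_{ij}=\rho_iA_{ij}$, and
$$\mathbb E_N[\bar r_i\bar c_j]=\sum_m\mathbb E_N[\bar r_i\bar\theta_{mj}]=\rho_i\,(T(a)A)_{ij}.$$
The split at $Y$ gives in the same way $\mathbb E_N[\bar c_j\bar\theta_{im}]=p_{im}T'(b)_{mj}$. Summing over $m$ yields $\mathbb E_N[\bar r_i\bar c_j]=\rho_i\,(AT'(b))_{ij}$. ■

In Equation 5, $a$ can vary while $b$ stays fixed. This forces the eigenvalues of $T(a)$ to stay constant, which is the starting point of the proof of Theorem 2 in Appendix A.2. Theorem 3 is proved in Appendix A.3.

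## 4 Multiple Node Networks

For finite tables, globally independent priors with interactions among all $n$ variables exist for every $n$ [13, Theorem 7]. Two lemmas show that this fails for positive infinite tables.

**Lemma 5** *Every margin of a globally independent prior is globally independent.*

**Proof:** For $A\subset B\subset V$, take the split at $A$ and project each $P_x$ onto the coordinates in $B\setminus A$. ■

**Lemma 6** *Consider a globally independent prior on positive tables. Let $Y,Z$ be two of the variables and let $W\neq\emptyset$ consist of the others. Suppose that $Y$ is a.s. independent of $W$ under $\theta$, or that the margin of $Y$ has a Pitman–Yor law. Then a.s. the conditional distribution $\theta(z\mid w,y)$ is free of $w$ or free of $y$.*

The proof is in Appendix A.4.

**Theorem 7** *A prior on positive tables is globally independent if and only if there is a fixed partition of $V$ into blocks of size one or two with the following properties. The table is the product of the block tables, the block tables are independent, and the prior of each block of size two is globally independent.*

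**Proof:** Such a product splits at every $A$. A block inside $A$ contributes a factor to $\xi$, and a block outside $A$ contributes the same factor to every $P_x$. A block divided by $A$ contributes its own split.

We prove the converse by induction, the case $n\le2$ being trivial. Let $n\ge3$ and choose $Y,Z$. By Lemma 5, the induction hypothesis applies to the margin on $W\cup\{Y\}$. So either $Y$ is a.s. independent of $W$, or it lies in a pair to which Theorem 2 applies. Lemma 6 therefore holds for every choice of $Y,Z$.

Call $Y$ and $Z$ *neighbours* in $\theta$ if they are dependent given $W$. In that case Lemma 6 shows that both $\theta(z\mid w,y)$ and $\theta(y\mid w,z)$ are free of $w$. By positivity they determine $\theta(y,z\mid w)$, so the pair is independent of $W$. A variable without neighbours is independent of all the others. Thus $\theta$ is a.s. a product over singletons and pairs of neighbours.

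Suppose $Y$ is a neighbour of $X$ with positive probability, and of $Z\ne X$ with positive probability. The first event is determined by the margin of the variables other than $Z$. The second is determined by the conditional distributions of $Z$. The events are therefore independent and occur together with positive probability, which is impossible. Hence the partition can be fixed.

The block tables are independent because the prior splits at each block. They are globally independent by Lemma 5. ■

## 5 Pitman–Yor Margins: The Assumptions That Are Needed

Theorem 2 uses two splits and no local independence. We now show that its hypotheses are minimal and that, for the priors of Theorem 3(ii), local independence cannot be added. Call a split at $X$ *locally independent* if the $P_i$ are independent.

**Theorem 8** *(i) Theorem 2 fails if one split is dropped, if exchangeability is removed from the definition of a split, or if products or matchings are not excepted.*

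*(ii) No prior satisfying the hypotheses of Theorem 3(ii) has a locally independent split.*

**Proof:** (i) Any law for $r$, combined with any independent exchangeable sequence $(P_i)$, splits at $X$. Without exchangeability, every point mass satisfies both independence statements. Products with arbitrary independent margins are globally independent. So are matchings with arbitrary weights: take $P_i=\delta_{y_i}$ with independent uniform $y_i$.

(ii) If the $P_i$ are independent, their directing measure $\mu$ (Lemma 9) is nonrandom. Appendix A.3 constructs a sequence $\hat v$ that is a function of $\mu$ and whose ranked law is equivalent to $PD(\beta,s)$. Such a sequence is not constant. ■

## 6 Discussion

For finite tables, global independence leaves a free function on any number of nodes, and local independence removes it. For open-ended variables, global independence already selects the Pitman–Yor margins. The free function survives in positive tables for two nodes only. A positive model in which one open-ended variable interacts with two others must therefore give up global independence for some ordering of the nodes.

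Two points remain open. We have not decided whether condition (2) can be removed when a discount is zero; it plays no part in Theorems 2 and 7. Also, for tables with zeros we have determined the margins but not the joint laws, which include Pitman's duality [11].

## A Proofs and Derivations

### A.1 Useful Lemmas

**Lemma 9** *An exchangeable sequence of purely atomic probability measures $P_i$ is i.i.d. given a random directing measure $\mu$. Almost surely, a point that is an atom of two of the $P_i$ is an atom of infinitely many of them and of $\int p\,\mu(dp)$.*

**Proof:** The first claim is de Finetti's theorem. Condition on $\mu$ and $P_1$, and let $y$ be one of the countably many atoms of $P_1$. If $\mu\{p:p(y)>0\}=0$, then a.s. no other $P_i$ charges $y$. Otherwise infinitely many do, and so does the mean measure. ■

In a positive table, the states outside the conditioning set can therefore be enumerated by a rule that depends only on $\mu$. We always use such an enumeration.

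For a probability measure $\mu$ on a Polish space and a measurable $f>0$, put
$$\|f\|_\alpha=\Big(\int f^\alpha d\mu\Big)^{1/\alpha}\ \ (\alpha>0),\qquad\|f\|_0=\exp\int\log f\,d\mu .$$
Call $f$ *admissible* if $\int f^\alpha d\mu<\infty$ when $\alpha>0$, or $\int|\log f|\,d\mu<\infty$ when $\alpha=0$. Let $\mu^f$ be the probability measure proportional to $f^\alpha\mu$. For positive summable sequences $x,y$ with decreasing rearrangements $x^\downarrow,y^\downarrow$, put
$$[x:y]_n=\Big(\prod_{m\le n}x^\downarrow_m/y^\downarrow_m\Big)^{1/n}.$$

Part (b) below is a known invariance property; see [12, 14] for $\alpha>0$ and [15] for $\alpha=0$.

**Lemma 10** *Let $r\sim PD(\alpha,s)$, and let the marks $m_i$ be i.i.d. with law $\mu$ and independent of $r$. Put $f_i=f(m_i)$ and $S=\sum r_if_i$.*

*(a) $S$ is a.s. finite if $\int f^\alpha d\mu<\infty$ (for $\alpha>0$) or $\int\log^+f\,d\mu<\infty$ (for $\alpha=0$). Otherwise it is a.s. infinite.*

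*(b) If $f$ is admissible, then $(S/\|f\|_\alpha)^{-s}$ has mean one. Under this density the pairs $(r_if_i/S,m_i)$, ranked by their first coordinate, form a $PD(\alpha,s)$ sequence with independent i.i.d. marks of law $\mu^f$. Conversely, $f$ is admissible if $S<\infty$ a.s. and $\mathbb ES^{-s}<\infty$.*

*(c) If $f$ is admissible, then $[(r_if_i):r]_n\to\|f\|_\alpha$ in probability.*

*(d) If $f$ is bounded, then a.s. the number of $i$ with $r_if_i>\varepsilon$ varies regularly as $\varepsilon\to0$, and the empirical law of their marks converges weakly to $\mu^f$.*

**Proof:** We use the representation $r_i=w_i/\sum w_m$ from [12]. For $\alpha>0$, the $w_i$ are the ranked points of a Poisson process with intensity $\alpha x^{-\alpha-1}dx$, whose law is reweighted by $(\sum w_m)^{-s}$. For $\alpha=0$ the intensity is $sx^{-1}e^{-x}dx$, and $\sum w_m$ is a $\mathrm{Gamma}(s)$ variable independent of $r$.

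(a) A Poisson sum of the terms $w_if_i$ converges exactly when $\min(1,xf)$ is integrable against the intensity. This gives the stated conditions.

(b) For $\alpha>0$, the points $(w_if_i/\|f\|_\alpha,m_i)$ of the unweighted process are Poisson with intensity $\alpha x^{-\alpha-1}dx\,\mu^f(dm)$. The two reweightings multiply to their total mass raised to the power $-s$.

For $\alpha=0$, the weight $\|f\|_0^s\exp(-\sum w_i(f_i-1))$ has mean one by Campbell's formula. It changes the intensity to $sx^{-1}e^{-xf(m)}dx\,\mu(dm)$, under which $(w_if_i,m_i)$ has the original law. Integrating out $\sum w_m$ turns this weight into $(S/\|f\|_0)^{-s}$.

The converse follows from (a) when $\alpha>0$. When $\alpha=0$, use also $\mathbb ES^{-s}\ge\|\max(f,\varepsilon)\|_0^{-s}$ and let $\varepsilon\to0$.

(c) For $\alpha>0$, the $n$th largest points of both $(w_i)$ and $(w_if_i/\|f\|_\alpha)$ are a.s. asymptotic to $n^{-1/\alpha}$.

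For $\alpha=0$, put $x_i=w_if_i$. Then
$$\sum_{i\le n}\log x_i\le\sum_{i\le n}\log x_i^\downarrow\le n\log w_n+\sum_i\log^+(x_i/w_n).$$
The outer expressions differ by at most $\sum_i\big(|\log f_i|-|\log(w_i/w_n)|\big)^+$.

The numbers $\Gamma_i=s\int_{w_i}^\infty x^{-1}e^{-x}dx$ are the arrival times of a unit Poisson process, and $|\log(w_i/w_n)|\ge|\Gamma_i-\Gamma_n|/s$. So the difference is stochastically bounded, uniformly in $n$, by the corresponding sum over a two-sided sequence of arrivals. That sum has finitely many nonzero terms, since $\log f$ is integrable. Divide by $n$ and apply the law of large numbers to $\log f_i$.

(d) As $\varepsilon$ decreases, the number of points with $w_if_i>\varepsilon$ and $m_i\in D$ is a Poisson process. Its mean is $\varepsilon^{-\alpha}\int_Df^\alpha d\mu$ for $\alpha>0$. For $\alpha=0$ it is $(s\mu(D)+o(1))\log(1/\varepsilon)$, by dominated convergence. Apply the strong law for a countable convergence-determining class of sets $D$. ■

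### A.2 The Solution of the Functional Equation

We prove Theorem 2. All matrices act on functions modulo constants. By Equation 5, the range of $A$ is invariant under $T(a)$, and the eigenvalues of $T(a)$ on this range are eigenvalues of $T'(b)$. We write $t=\sum a_i$, and $\chi$ for the indicator of $\{1,\dots,k\}$ in $\{0,\dots,k\}$.

Call a row or column *private* if it has one nonzero entry, and *shared* otherwise. Consider the following condition and its transpose (C).

**(R)** With positive probability, some shared column $y$ has $P_i(y)$ not constant in $i$.

Take a table that is not a product and has no such column. Its shared columns carry the same $P_i$-mass for every $i$, and this mass is less than one. So every row has a private column. If also every column has a private row, the table is a matching. Hence (R) or (C) holds, and by symmetry we assume (R).

**Step 1: one eigenvector.** Take $l=1$, $N_{i1}=a_i$ and $h=1$. The weight (4) has positive mass by Lemma 9. Let $\lambda_t$ be the single eigenvalue of $T'(t)$, and put $\varphi_i=A_{i1}$. Equation 5 gives $T(a)\varphi=\lambda_t\varphi$ modulo constants.

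Treat the index 0 as row $k+1$, with $a_0=0$. By exchangeability, $\varphi_i-\varphi_m$ is a positive multiple of
$$\mathbb E\sum_y(P_i-P_m)\big(P_i^{a_i}P_m^{a_m}-P_i^{a_m}P_m^{a_i}\big)\prod_{q\ne i,m}P_q^{a_q},$$
where all measures are evaluated at $y$. The terms are nonnegative if $a_i\ge a_m$. For $m=0$ the expectation is positive, by (R) and Lemma 9. Thus
$$\varphi_i\ge\varphi_m\ \text{ if }a_i\ge a_m,\qquad\varphi_i>\varphi_0\ \text{ for }i\ge1.\tag{6}$$
From now on $\varphi$ is centred and normalized in $L^2(\rho(a))$.

**Step 2: the spectrum.** Let $k\ge3$ and $t>2k$. We claim that for all $a$ with total $t$, the remaining $k-1$ eigenvalues of $T(a)$ equal one number $\tau_{t,k}$, which is an eigenvalue of $T'(t-2,2)$. By continuity we may assume all $a_i>1$.

*Case 1: with positive probability, two rows with different $P_i$ share a column.*

Start at $a^*=(t/k,\dots,t/k)$. For $1<x<2$ take $l=2$ and
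$$N_{12}=x,\qquad N_{11}=a_1-x,\qquad N_{i1}=a_i,\quad N_{i2}=0\quad(i\ge2).$$
Put $\kappa_i=P_i(y_2)/P_i(y_1)$, and let $h$ be a function of the odds ratios $\kappa/\kappa_1$. On $\{\kappa_1>0\}$ define the measures
$$\sigma_i(D)=\mathbb E\sum_{y_1\ne y_2}P_i(y_1)\prod_{m\le k}P_m(y_1)^{a_m}\,1\{\kappa\in D\}.$$
Up to a common factor, $A_{i1}=\int\kappa_1^xh\,d\sigma_i$ and $A_{i2}=\int\kappa_1^xh\,\kappa_i\,d\sigma_i$ for $1\le i\le k$.

Suppose these were independent of $i$ for all $x$ and $h$. Uniqueness of Mellin transforms would give $\sigma_i=\sigma_1$ and $\kappa_i\sigma_i=\kappa_1\sigma_1$, so all $\kappa_i$ would agree $\sigma_1$-a.e. This contradicts the case assumption and Lemma 9. Hence, for some $h$ and $x$, a column of $A$ is not constant on $\{1,\dots,k\}$. By analyticity the same holds, with this $h$, for a dense set of $x$. Fix such an $x$.

Modulo constants, the functions on $\{0,\dots,k\}$ are the direct sum of the span of $\chi$ and
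$$H_0=\Big\{f:f_0=0,\ \sum f_i=0\Big\}.$$
The space $H_0$ is irreducible under permutations of $1,\dots,k$. At $a^*$, the vector $\varphi$ spans the first summand, and by symmetry $T(a^*)$ is a scalar $\tau_{t,k}$ on $H_0$. The range of $A$ has a nonzero projection on $H_0$, so $\tau_{t,k}$ is an eigenvalue of $T'(t-x,x)$.

Moreover, $\varphi$ and the ranges of the matrices $A$ obtained by permuting the rows of $(N,h)$ span the whole space. This persists for $a$ near $a^*$ with total $t$, while $b=(t-x,x)$ does not change. Near $a^*$, the eigenvalues of $T(a)$ thus lie in a fixed finite set, so its characteristic polynomial is constant there. By analyticity it is constant on all $a$ with total $t$. Letting $x\to2$ through the dense set completes the claim.

*Case 2: almost surely, rows that share a column have the same $P_i$.*

Now $\varphi_1=\dots=\varphi_k$, so $\chi$ is an eigenvector of every $T(a)$. Fix $i$ and take $l=2$. Put $N_{i2}=a_i$ and $N_{m1}=a_m$ for $m\ne i$, with the other entries zero, and let $h=1\{\bar\theta_{i1}=0\}$. The mass is positive by (R) and Lemma 9.

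Under this weight, row $i$ shares no column with the other chosen rows. So among the rows $1,\dots,k$, the column $A_{\cdot1}$ is constant off $i$, and $A_{\cdot2}$ is nonzero exactly at $i$. Together with $\chi$ they span the invariant plane generated by $1_i$ and $\chi$. The vector orthogonal to $\chi$ in this plane is
$$f^i=1_i-\frac{\rho_i}{1-\rho_0}\chi .$$
It is an eigenvector. Since $A_{\cdot2}$ has a nonzero component along it, its eigenvalue belongs to $T'(t-a_i,a_i)$.

No two of the $f^i$ are orthogonal, and they span the orthogonal complement of $\chi$. They therefore share one eigenvalue $\tau(a)$. For fixed $t$ and $a_i$, the continuous function $\tau$ takes at most two values on a convex set, so it is constant there. This holds for each $i$, and $k\ge3$, so $\tau$ depends only on $t$ and $k$. Taking $a_i=2$ completes the claim.

In both cases, by self-adjointness,
$$T(a)f=\tau_{t,k}\,f+(\lambda_t-\tau_{t,k})\langle f,\varphi\rangle\,\varphi+\text{const}.\tag{7}$$

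**Step 3: the two eigenvalues coincide.** Let $k\ge3$, $t>2k+2$ and $f=1_1-1_2$. If $a_1=a_2$, then $f$ is orthogonal to $\varphi$ and to the constants. Equations 3 and 7 give
$$\rho_1(a+e_1)-\rho_2(a+e_1)=\tau_{t,k}\qquad(a_1=a_2).\tag{8}$$

Now choose $a$ with total $t$ such that $a_1=a_2+1$ is its largest entry. Apply Equation 8 to $a-e_1+e_3$ and to $(a-e_1,1)$, both of total $t$. By Equation 3,
$$(T(a)f)_3=\tau_{t,k},\qquad(T(a)f)_0=\tau_{t,k+1}.$$
Since $f_3=f_0=0$, subtracting these two coordinates of Equation 7 yields
$$\tau_{t,k+1}-\lambda_t=(\tau_{t,k}-\lambda_t)(1+\eta),\qquad\eta=\langle f,\varphi\rangle(\varphi_3-\varphi_0).\tag{9}$$

We show that $\eta>0$. The difference $\rho_1(a)-\rho_2(a)$ is a positive multiple of
$$\mathbb E\sum(\bar r_1-\bar r_2)^2(\bar r_1\bar r_2)^{a_2}\prod_{i\ge3}\bar r_i^{a_i}.$$
This is positive, because infinitely many positive weights with sum one cannot all be equal. By (6), $\varphi_1$ is the maximum of a nonconstant centred vector, so $\varphi_1>0$. Hence
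$$\langle f,\varphi\rangle=(\rho_1-\rho_2)\varphi_1+\rho_2(\varphi_1-\varphi_2)>0.$$
Also $\varphi_3>\varphi_0$ by (6).

Let $t>2k+4$. If $\tau_{t,k}\ne\lambda_t$, then Equation 9 makes $\tau_{t,k}$, $\tau_{t,k+1}$ and $\tau_{t,k+2}$ distinct. But all three are eigenvalues of $T'(t-2,2)$, which acts on a two-dimensional space. So $T(a)$ is the scalar $\lambda_t$, that is,
$$\rho_m(a+e_i)=(1-\lambda_t)\rho_m(a)+\lambda_t1\{i=m\}.\tag{10}$$
The positivity just proved and Equation 8 give $\lambda_t>0$. Positivity of the entries of $T(a)$ gives $\lambda_t<1$.

**Step 4: the law of $r$.** Computing $\rho_1(a+e_1+e_2)$ from Equation 10 in both orders gives $1/\lambda_{t+1}=1/\lambda_t+1$. Thus $\lambda_t=1/(s+t+1)$ for a constant $s$ and all integers $t>10$.

Fix $k\ge3$ and take $a$ with equal, large integer entries. Equation 10 is then the rule of a Pólya urn. Under $\mathbb E_a$, the vector $(\bar r_1,\dots,\bar r_k)$ has the mixed moments, and hence the law, given by the Dirichlet distribution with parameter $(s+t)\rho(a)$.

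Let $M_k(D)$ be the expected number of ordered $k$-tuples of distinct rows whose weights form a point of $D$. Removing the factor $\prod\bar r_i^{a_i}$ gives
$$M_k(dx)=C_k\prod_{i\le k}x_i^{-\alpha_k-1}\Big(1-\sum_{i\le k}x_i\Big)^{s+k\alpha_k-1}dx,\tag{11}$$
where $\alpha_k=a_1-(s+t)\rho_1(a)$ and $s+k\alpha_k=(s+t)\rho_0(a)>0$.

Integrating $x_{k+1}M_{k+1}$ over $x_{k+1}$ must give $(1-\sum_{i\le k}x_i)M_k$. It follows that all $\alpha_k$ equal one number $\alpha<1$, and that Equation 11 also holds for $k=1,2$. Since $s+k\alpha>0$ for all large $k$, we have $\alpha\ge0$. Since $\int x\,M_1(dx)=1$, we have $s>-\alpha$.

The first $k$ weights in size-biased order have the law
$$M_k(dx)\prod_{i\le k}\frac{x_i}{1-x_1-\dots-x_{i-1}}.$$
Substituting $x_i=B_i\prod_{m<i}(1-B_m)$ gives a density proportional to $\prod_iB_i^{-\alpha}(1-B_i)^{s+i\alpha-1}$. Hence $r\sim PD(\alpha,s)$.

**Step 5: the law of $c$.** If (C) holds, Steps 1–4 applied to the transposed table give $c\sim PD(\beta,s')$. Under the weight $\bar c_1^{\,t}$, the variable $\bar c_1$ is then $\mathrm{Beta}(t-\beta,s'+\beta)$. So the eigenvalue $\lambda_t$ of $T'(t)$ is $1/(s'+t+1)$, and $s'=s$.

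Suppose (C) fails. Then a.s. every shared row is positive in all columns. Also, on the event in (R), every column has a private row. Take $k=l\ge3$ and $N=\mathrm{diag}(b)$, and let $h$ indicate that the subtable is diagonal. The mass is positive, and all chosen rows are private.

Therefore $A_{ij}=1\{i=j\}$ for $i\ge1$, and $A_{00}>0$. So $A$ is invertible, and $T'(b)$ is similar to $T(b)$. Equation 10 thus holds for the columns with the same $\lambda_t$, and Step 4 gives $c\sim PD(\beta,s)$. ■

### A.3 The Proof of Theorem 3

**(i)** Condition on $v$ and on the directing measure of the rows of $K$. Apply Lemma 10 to $u$, with the rows of $K$ as marks and $f(m)=\sum_jm(j)v_j$. The hypotheses make $f$ a.s. admissible.

After reweighting and ranking, $r$ is $PD(\alpha,s)$, and the marks are i.i.d. and independent of $r$. This law of $r$ does not depend on the conditioning variables. Hence $r$ is independent of the exchangeable sequence $P_i(j)=m_i(j)v_j/f(m_i)$. The split at $Y$ follows by symmetry.

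**(ii)** Rank the rows and columns; there are a.s. no ties. In the split at $X$, the $P_i$ are i.i.d. given $\mu$. In the split at $Y$, the $Q_j$ are i.i.d. given $\mu'$. The quantities $u,v,\gamma,\gamma',K$ below are defined from the table itself, so they can be computed in either split.

*Recovering the weights.* For a sequence $z$ indexed by the ranked rows or columns, let $\mathcal M_\alpha(z)$ be the limit of the power means of order $\alpha$ of $z_1,\dots,z_n$. Order zero means the geometric mean. Define
$$v_j=\mathcal M_\alpha\big((\theta_{ij}/r_i)_i\big),\qquad u_i=\mathcal M_\beta\big((\theta_{ij}/c_j)_j\big).$$
By the law of large numbers, $v_j=\|p\mapsto p(j)\|_\alpha$ under $\mu$. So $v$ is a function of $\mu$, and $\sum v_j\le1$ by Jensen's inequality. Likewise $u$ is a function of $\mu'$, and $\sum u_i\le1$.

Power means dominate geometric means. When (2) is assumed, Fatou's lemma therefore gives
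$$\sup_i\mathbb E\log^+(r_i/u_i)<\infty,\qquad\sup_j\mathbb E\log^+(c_j/v_j)<\infty.\tag{12}$$
In all cases $u$ and $v$ are positive, and the coordinate functions defining them are admissible.

By Lemma 10(c), $[\theta_{i\cdot}:c]_n\to u_i$ and $[\theta_{\cdot j}:r]_n\to v_j$ in probability. Fix a deterministic subsequence along which all these limits hold a.s. Let $[x:y]$ be the limit along it, with the value 1 when no limit in $(0,\infty)$ exists. Then
$$[P_i:P_m]=\frac{u_i/r_i}{u_m/r_m}.\tag{13}$$

Condition on $\mu$ and $P_1$, and put $F=[\,\cdot:P_1]$. By Equation 13, $\sum_ir_iF(P_i)<\infty$, so $F$ satisfies the condition in Lemma 10(a). If $\alpha=0$, then (12), Fatou's lemma and the law of large numbers also give $\int\log^+(1/F)\,d\mu<\infty$. Thus $F$ is admissible.

It follows that $\gamma=\mathcal M_\alpha\big((u_i/r_i)_i\big)$ lies in $(0,\infty)$. By Lemma 10(c), $[u:r]_n\to\gamma$ in probability, since the single term $i=1$ does not affect the limit. Define $\gamma'=\mathcal M_\beta\big((v_j/c_j)_j\big)$ symmetrically. After passing to a further subsequence, $[u:r]=\gamma$ and $[v:c]=\gamma'$ a.s.

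Taking the power mean over $m$ of $[P_m:P_i]$ gives
$$u_i=\gamma\,r_if(P_i),\qquad f(p)=1/\|[\,\cdot:p]\|_\alpha.$$
The function $f$ is determined by $\mu$. It is a.e. proportional to $F$, hence admissible, and $\|f\|_\alpha=1$. Symmetrically, $v_j=\gamma'c_jg(Q_j)$ with an admissible $g$ determined by $\mu'$ and $\|g\|_\beta=1$.

Finally, $[P_i:v]=u_i/(r_i\gamma')$. Hence $\gamma/\gamma'=\|[\,\cdot:v]\|_\alpha$ is a function of $\mu$. By symmetry it is also a function of $\mu'$.

*Undoing the reweighting.* Put $|u|=\sum u_i$, $|v|=\sum v_j$, $\hat u=u/|u|$, $\hat v=v/|v|$, and
$$K_{ij}=\frac{\gamma\,\theta_{ij}}{u_iv_j}=\frac{P_i(j)}{f(P_i)v_j}=\frac{\gamma}{\gamma'}\,\frac{Q_j(i)}{g(Q_j)u_i}.$$
Then $\theta_{ij}=\hat u_iK_{ij}\hat v_j/S$ with $S=\gamma/(|u||v|)$. Moreover,
$$S^s=|v|^{-s}\Big(\sum_ir_if(P_i)\Big)^{-s}=\Big(\frac{\gamma}{\gamma'|u|}\Big)^{s}\Big(\sum_jc_jg(Q_j)\Big)^{-s}.\tag{14}$$

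Multiply the prior by $S^s$, which may give an infinite measure. Rank the rows by $\hat u$ and the columns by $\hat v$. Apply Lemma 10(b) to the first expression in Equation 14. Given $\mu$, the sequence $\hat u$ is $PD(\alpha,s)$, the sequence $\hat v$ is fixed, and the rows of $K$ are i.i.d. and independent of $\hat u$. The second expression gives the transposed statement.

The image measure of $(\hat u,\hat v,K)$ is therefore
$$PD(\alpha,s)\otimes PD(\beta,s)\otimes\nu .$$
Here $\nu$ is an integral of laws with i.i.d. rows, and also an integral of laws with i.i.d. columns. Reweighting by $S^{-s}$ recovers the prior.

*Making $\nu$ a probability measure.* If $s=0$ it already is one. Otherwise let $C(K)$ be the integral of $S^{-s}$ over $\hat u$ and $\hat v$. Then $C>0$ $\nu$-a.e. and $\int C\,d\nu=1$.

Average $C$ over the permutations of the first $n$ rows. By the reverse martingale theorem, applied to each law with i.i.d. rows, the averages converge a.e. to a positive function with integral one. Average this function over the columns in the same way. The result $C^*$ is positive, has integral one, and is invariant under both groups of permutations.

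Under the probability measure $C^*\nu$, the array $C^*(K)^{1/s}K$ is separately exchangeable. Using it in place of $K$ leaves $\theta$ unchanged and divides $S^{-s}$ by $C^*$. It therefore gives the same prior. ■

### A.4 The Proof of Lemma 6

Denote the cells by $(w,j,k)$, where $j$ is a state of $Y$ and $k$ is a state of $Z$. A plus sign denotes summation over a coordinate. The split at $Z$ gives $\theta(w,j,k)=c_kQ_k(w,j)$, with the $Q_k$ i.i.d. given $\mu$ and independent of $c$.

For a finite permutation $\sigma$, put $d_k=c_{\sigma(k)}/c_k$ and $\theta^\sigma(w,j,k)=d_k\theta(w,j,k)$. By exchangeability, $\theta^\sigma$ has the same prior as $\theta$. Its margin is
$$\theta^\sigma(w,j,+)=\theta(w,j,+)\,f(w,j),\qquad f(w,j)=\sum_kd_k\,\theta(k\mid w,j).$$

**Step 1: the two $(W,Y)$ margins have the same odds ratios.** We must show that $f(w',j)/f(w,j)$ does not depend on $j$. If $Y$ is a.s. independent of $W$, both margins are products and we are done. So let the margin of $Y$ be $PD(\beta,s)$.

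In the split at $Y$, the slices $m_j=\theta(\cdot,\cdot\mid j)$ are i.i.d. given a directing measure $\mu'$. We give the space of positive slices the $\ell^1$ topology. Fix $w$. For any positive sequence $d$ that equals 1 outside a finite set, put
$$F_d(m)=\sum_kd_k\,m(w,k),\qquad J_\varepsilon(d)=\Big\{j:\sum_kd_k\theta(w,j,k)>\varepsilon\Big\}.$$

By Lemma 10(d), a.s. for all rational $d$, the empirical law of the $m_j$ over $J_\varepsilon(d)$ converges to the probability measure $L_d\propto F_d^\beta\mu'$. This extends to all $d$ simultaneously. Indeed, $J_\varepsilon(d)$ lies between the sets for a nearby rational sequence at thresholds $(1\pm\delta)\varepsilon$. By regular variation, the limiting ratio of their sizes tends to one as $\delta\to0$.

Fix $w'\neq w$ and consider the continuous statistics
$$o(m)=\frac{m(w',+)}{m(w,+)},\qquad p(m)=\big(m(\cdot\mid w),\,m(\cdot\mid w')\big).$$
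They are independent under $L_1$. To see this, use the split at $W\cup\{Y\}$. Condition on the margin and on the directing measure of the sequence $(P_{\cdot,j})_j$. Then the sets $J_\varepsilon(1)$ and the numbers $o(m_j)$ are fixed, while the $p(m_j)$ are i.i.d. The strong law for bounded independent summands shows that the limiting empirical law of $(o,p)$ is a product.

This is an almost sure property of the table, so it also holds for $\theta^\sigma$. For that table the index sets are $J_\varepsilon(d)$, and $p$ is replaced by a homeomorphic image of itself. The statistic $o$ is replaced by $o\,\Delta(p)$, where
$$\Delta=\frac{\sum_kd_k\,m(k\mid w')}{\sum_kd_k\,m(k\mid w)}.$$
Hence $o\,\Delta(p)$ is independent of $p$ under $L_d$.

The density of $L_d$ with respect to $L_1$ is proportional to $(F_d/F_1)^\beta$, which is a function of $p$. So $o$ is also independent of $p$ under $L_d$. No probability law on $(0,\infty)$ is invariant under a nontrivial dilation, so $\Delta$ is constant $\mu'$-a.e. By continuity it is constant on the support of $\mu'$, which contains every $m_j$. Since $\Delta(p(m_j))=f(w',j)/f(w,j)$, Step 1 is proved.

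**Step 2: blocks of four cells.** Fix a block $\{w,w'\}\times\{j,j'\}$ and condition on $(\mu,c)$. By Step 1, the odds ratio of $x^0=\sum_kc_kQ_k$ on this block is a.s. unchanged by finite permutations of the $Q_k$. By the Hewitt–Savage zero-one law [7], it is a constant $\omega$.

Let $q(x)=x_{11}x_{22}-\omega x_{12}x_{21}$, and let $\mathcal S$ be the support of the law of $Q_k$ restricted to the block. By continuity, $q(\sum c_kx^{(k)})=0$ for every sequence $x^{(k)}$ in $\mathcal S$. Constant sequences show that $q$ vanishes on $\mathcal S$. Sequences $(x,x',x',\dots)$ then show that its bilinear form vanishes on $\mathcal S\times\mathcal S$. So $q$ vanishes on the span of $\mathcal S$, which contains $x^0$.

Dividing entrywise by $x^0$ turns this span into a linear space of singular $2\times2$ matrices that contains the all-ones matrix. In such a space, either every matrix has equal rows or every matrix has equal columns. Now $Q_k/x^0$ has entries $\theta(k\mid w,j)/c_k$. So on each block, $\theta(\cdot\mid w,j)$ is free of $w$ or free of $j$.

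Suppose that $\theta(\cdot\mid w,j)$ depends on $j$ for some $w$. Then for every $j$ there is a $j'$ with $\theta(\cdot\mid w,j)\ne\theta(\cdot\mid w,j')$. The blocks $\{w,w'\}\times\{j,j'\}$ give $\theta(\cdot\mid w',j)=\theta(\cdot\mid w,j)$ for all $w'$. Thus the conditional distribution is free of $w$. ■
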